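\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\blin}{\beta_{\mathrm{lin}}}
\newcommand{\negl}{\mathrm{negl}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem*{sketch}{Sketch of the proof}
\newtheorem*{Not}{Notations}

\title{Demographic Prisoner's Dilemma:\\ the Mean Field model at the edge of extinction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the border between extinction and survival in Gibaud's nonlinear Mean Field version of the Demographic Prisoner's Dilemma. Players start with equal wealth, accumulate their payoffs and die when ruined. We prove that the final density of cooperators is discontinuous in their initial density, and that cooperators survive on the border itself. There their mean income tends to zero, and the wealth of a survivor grows like $\sqrt{t\log t}$.

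When the initial wealth is large enough, the border is a single point. At a small distance $\eps$ below it, the population collapses at time $\exp\big((1+o(1))(3\log\frac1\eps)^{2/3}\big)$, which is smaller than every power of $1/\eps$. A matching law holds above it.
\end{abstract}

\tableofcontents

\section{Introduction}

In the Demographic Prisoner's Dilemma of Epstein \cite{Ep}, nobody changes strategy. Players move, add up their payoffs, reproduce when rich and die when ruined. Epstein observed in simulations that cooperators can persist. Gibaud \cite{Gi17} formulated a version of the model as a Markov process on a torus, and proved extinction and coexistence for extreme values of the payoffs. To approach intermediate values he introduced a Mean Field model without births, justified by the propagation of chaos result of \cite{Gi16}. That model is the subject of this article.

Its main feature is a feedback. Cooperators earn only from other cooperators, so each death among them lowers the income of the rest and makes further deaths more likely.

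\begin{Not}
We write $f\sim g$ when $f/g\to1$. The positive constants $C,\gamma$ may change from line to line. A quantity is \emph{negligible}, written $\negl(t)$, if it is $O(t^{-k})$ for every $k$.
\end{Not}

The model is the following.
\begin{enumerate}
\item The payoffs satisfy $T>R>0$ and $S>P>0$.
\item The population is infinite. A fraction $\beta\in(0,1)$ always cooperates and the rest always defects. Everybody starts with the same wealth $q>0$.
\item Let $c(t)$ and $d(t)$ be the densities of living cooperators and defectors. A cooperator gains $R$ at rate $c(t)$ and loses $S$ at rate $d(t)$. A defector gains $T$ at rate $c(t)$ and loses $2P$ at rate $d(t)/2$.
\item A player dies as soon as its wealth is at most $0$.
\end{enumerate}
The densities decrease to limits $c_\infty$ and $d_\infty$.

Gibaud analyses the linearized model, in which $c$ and $d$ are frozen at their initial values. There a cooperator survives with positive probability when
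\[
\beta>\blin:=\frac{S}{R+S}
\]
\cite[Theorem 3.3]{Gi17}. Earlier, Dorofeenko and Shorish \cite{DS} described Epstein's model by equations of reaction-diffusion type and studied zones of cooperation. For diffusions killed at zero that interact through the survivors, well-posedness and mean field limits are proved in \cite{HL,GLT}. We know of no earlier result on the phase transition of the nonlinear model above.

We ask what happens to a population that has only just enough cooperators. The contributions of this article are:
\begin{itemize}
\item a proof that the transition is discontinuous;
\item the long time behavior of the population at the transition;
\item for large initial wealth, the uniqueness and the position of the threshold, and the scaling laws on both sides of it.
\end{itemize}

\begin{thm*}
For all payoffs and all $q>0$, the set of $\beta$ for which $c_\infty=0$ is open, nonempty and different from $(0,1)$. At each of its boundary points in $(0,1)$ we have $Rc_\infty=Sd_\infty>0$, and the wealth of a surviving cooperator is almost surely equivalent to $\sigma\sqrt{t\log t}$, where $\sigma^2=R^2c_\infty+S^2d_\infty$.
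\end{thm*}

If the densities were equal to these limits, a cooperator's wealth would be a centered random walk and ruin would be certain. The survivors owe their lives to the games they play with cooperators who will die later.

\begin{thm*}
Fix $q$ larger than a constant depending on the payoffs. There is $\beta_c$ such that $c_\infty>0$ if and only if $\beta\ge\beta_c$. As $\eps\downarrow0$, the time at which $c$ falls to $c_\infty(\beta_c)/2$ when $\beta=\beta_c-\eps$ is
\[
\exp\Big((1+o(1))\big(3\log\tfrac1\eps\big)^{2/3}\Big),
\]
and
\[
c_\infty(\beta_c+\eps)-c_\infty(\beta_c)=\exp\Big(-\big(\tfrac12+o(1)\big)\big(3\log\tfrac1\eps\big)^{2/3}\Big).
\]
\end{thm*}

So neither quantity follows a power law. We also show that $\beta_c-\blin$ is positive and of order $(\log q)/q$ as $q\to\infty$. In particular the linearized criterion does not guarantee survival in the nonlinear model. We do not prove that the threshold is unique for small $q$, and we make no claim about the finite spatial system.

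Section \ref{s:any} states the results valid for every initial wealth, and Section \ref{s:large} those for large initial wealth, each with a sketch. The complete proofs are in Sections \ref{s:pany} and \ref{s:plarge}.

\section{Arbitrary initial wealth}\label{s:any}

\subsection{Model}

An \emph{environment} is a pair $(c,d)$ of bounded measurable functions from $[0,\infty)$ to $[0,\infty)$. Let $N_1,\dots,N_4$ be independent Poisson processes of rate one, and set
\begin{align*}
X(t)&=q+R\,N_1\Big(\int_0^tc\Big)-S\,N_2\Big(\int_0^td\Big),\\
Y(t)&=q+T\,N_3\Big(\int_0^tc\Big)-2P\,N_4\Big(\frac12\int_0^td\Big).
\end{align*}
As in the Ghost system of \cite{Gi17}, these wealths keep evolving after ruin. Let $\tau$ and $\tau'$ be the first times at which $X$ and $Y$ are at most $0$, and put
\[
F(t)=\PP(\tau>t),\qquad G(t)=\PP(\tau'>t).
\]
We write $F(\infty)$ and $G(\infty)$ for the limits.

\begin{definition}
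The \emph{solution} with initial density $\beta$ is the environment satisfying
\begin{equation}\label{e:mf}
c(t)=\beta F(t),\qquad d(t)=(1-\beta)G(t)\qquad(t\ge0).
\end{equation}
We call $\beta$ \emph{subcritical} if $c_\infty=d_\infty=0$, \emph{critical} if $Rc_\infty=Sd_\infty>0$, and \emph{supercritical} if $Rc_\infty>Sd_\infty>0$.
\end{definition}

Existence and uniqueness are recalled in Section \ref{s:pany}. The stopped processes $\mathfrak C(t)=X(t\wedge\tau)$ and $\mathfrak D(t)=Y(t\wedge\tau')$ form the Mean Field system of \cite[Section 3.2]{Gi17}, with initial law $\delta_q$ and with the unit of time chosen so that $v=1$.

\subsection{Discontinuous extinction}

\begin{thm}\label{t:jump}
There are $x_0>0$ and $0<\beta_0<\beta_1<1$, depending only on the payoffs, such that for every $q>0$:
\begin{enumerate}
\item Every $\beta\in(0,1)$ is subcritical, critical or supercritical. In the last two cases $c_\infty\ge x_0$.
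\item The subcritical set is open and contains $(0,\beta_0)$. The supercritical set is open and contains $[\beta_1,1)$.
\end{enumerate}
Consequently the subcritical set has a boundary point in $(0,1)$. Every such point is critical, and $c_\infty$ is discontinuous there.
\end{thm}

\begin{sketch}\leavevmode
\begin{enumerate}
\item A defector can give up a fixed share of its gains and still do better than a cooperator. The Loomis--Whitney inequality turns this into $F\le CG^{1+\eta}$ for some $\eta>0$, in every environment.
\item Hence, if almost all cooperators die, the rest are far outnumbered and cannot survive. This gives the gap $x_0$.
\item The gap makes extinction stable under a change of $\beta$, and a positive limiting drift is stable too. Connectedness forces a third case.
\end{enumerate}
\end{sketch}

\subsection{Survival with vanishing income}

\begin{thm}\label{t:crit}
Let $q>0$ and let $\beta$ be critical. Put
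\[
\sigma^2=R^2c_\infty+S^2d_\infty,\qquad A=\frac{2R^2c_\infty^2}{\pi\sigma^2}.
\]
Then, as $t\to\infty$,
\[
c(t)-c_\infty\sim\frac{\sigma}{2R}\sqrt{\frac{\log t}{t}},\qquad
\E X(t)=\sigma\sqrt{t\,\big(\log(At)+o(1)\big)}.
\]
Almost surely on $\{\tau=\infty\}$ we have $\mathfrak C(t)\sim\sigma\sqrt{t\log t}$. Almost surely on $\{\tau'=\infty\}$ we have $\mathfrak D(t)\sim(Tc_\infty-Pd_\infty)t$.
\end{thm}

\begin{sketch}\leavevmode
\begin{enumerate}
\item Up to an exponentially small error, the drift of $X$ is $R\beta\,\PP(t<\tau<\infty)$.
\item A mean wealth $k\sigma\sqrt{t\log t}$ needs a drift $t^{-1/2+o(1)}$ and gives a probability of late ruin $t^{-k^2/2+o(1)}$. With concavity this selects $k=1$.
\item We compute the probability of ruin in short windows. A maximum principle then gives the constant $A$.
\end{enumerate}
\end{sketch}

\section{Large initial wealth}\label{s:large}

Adding cooperators also keeps more defectors alive, so \eqref{e:mf} has no evident monotonicity in $\beta$. For large $q$ this effect is small.

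\subsection{The threshold}

\begin{thm}\label{t:unique}
There is $q_*$, depending only on the payoffs, such that for $q\ge q_*$ there is exactly one critical density $\beta_c$. Smaller densities are subcritical and larger ones are supercritical. As $q\to\infty$,
\[
\beta_c-\blin\sim\frac{RS}{2(R+S)}\,\frac{\log q}{q}.
\]
\end{thm}

\begin{sketch}
If cooperators survive, then defectors have a positive drift at all times. Their mortality and its sensitivity to $\beta$ are then exponentially small in $q$, which yields a comparison principle. The threshold is located by comparing the ruin probability of a cooperator with $\beta-\blin$.
\end{sketch}

\subsection{Near the threshold}

\begin{thm}\label{t:near}
Fix $q\ge q_*$ and put $c_*=c_\infty(\beta_c)$. For $0<m<c_*$ let $t_m(\beta)=\inf\{t:c(t)\le m\}$. As $\eps\downarrow0$:
\begin{enumerate}
\item For fixed $m,m'\in(0,c_*)$,
\[
\log t_m(\beta_c-\eps)\sim\big(3\log\tfrac1\eps\big)^{2/3},\qquad t_m(\beta_c-\eps)\sim t_{m'}(\beta_c-\eps).
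\]
\item At $\beta=\beta_c+\eps$, both $c_\infty-c_*$ and the limiting income $Rc_\infty-Sd_\infty$ are of the form
\[
\exp\Big(-\big(\tfrac12+o(1)\big)\big(3\log\tfrac1\eps\big)^{2/3}\Big).
\]
\end{enumerate}
\end{thm}

\begin{sketch}\leavevmode
\begin{enumerate}
\item The difference $a$ between the perturbed and the critical density solves a Volterra equation. Its kernel is $\beta$ times the probability that one extra gain at time $s$ decides survival up to time $t$.
\item In the relevant range this kernel is close to $(t-s)\log t/(4t^2)$. This corresponds to $a''=\frac{\log t}{4t^2}a$, so perturbations grow roughly like $\exp(\frac13(\log t)^{3/2})$.
\item The fate of the population is decided when $|a(t)|$ reaches $t^{-1/2+o(1)}$, the size of the critical drift.
\end{enumerate}
\end{sketch}

\section{Proofs for arbitrary initial wealth}\label{s:pany}

We first collect some standard tools. A tilde always refers to a second environment $(\tilde c,\tilde d)=(c+a,d+b)$.

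\paragraph{Coupling.} $F(t)$ and $G(t)$ depend only on the environment on $[0,t]$. They increase with $c$ and decrease with $d$. Moreover $|\tilde F(t)-F(t)|$ and $|\tilde G(t)-G(t)|$ are at most $\int_0^t(|a|+|b|)$. By Picard iteration, \eqref{e:mf} has a unique solution, which is continuous and nonincreasing. For the solutions with densities $\beta$ and $\tilde\beta=\beta+\eps$,
\begin{equation}\label{e:diff}
a=\eps F+\tilde\beta(\tilde F-F),\qquad b=-\eps G+(1-\tilde\beta)(\tilde G-G),
\end{equation}
and Gronwall's lemma gives
\begin{equation}\label{e:cont}
|a(t)|+|b(t)|\le2|\eps|e^t.
\end{equation}

\paragraph{Russo's formula.} For $s\le t$ put
\[
K^+(t,s)=\PP\big(\tau>s,\ -R<\min_{[s,t]}X\le0\big),\qquad
K^-(t,s)=\PP\big(\tau>s,\ 0<\min_{[s,t]}X\le S\big).
\]
An extra gain at time $s$ raises $F(t)$ by $K^+(t,s)$, and an extra loss lowers it by $K^-(t,s)$. An earlier gain helps more, so $K^+(t,s)$ is nonincreasing in $s$. For a Poisson process of finite intensity, the derivative of a probability with respect to the intensity is the expected effect of one added point \cite[Chapter 19]{LP}. Hence
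\begin{equation}\label{e:russo}
\tilde F(t)-F(t)=\int_0^t\big(\bar K^+(t,s)a(s)-\bar K^-(t,s)b(s)\big)\,ds,
\end{equation}
where the bar is the average over the environments $(c+ra,d+rb)$, $0\le r\le1$. The same formula holds for $G$, with kernels satisfying $0\le L^\pm(t,s)\le\PP(\min_{[s,t]}Y\le2P)$.

\paragraph{Bernstein's inequality.} Let $M$ be a martingale started at $0$, with jumps bounded by $j$ and predictable quadratic variation at most $V$. Then
\[
\PP(\sup|M|\ge x)\le2\exp\Big(-\frac{x^2}{2(V+jx)}\Big).
\]

\paragraph{Lundberg's bounds.} For $\blin<x<1$ let $\theta(x)>0$ solve $xe^{-\theta R}+(1-x)e^{\theta S}=1$. Consider the walk that steps by $R$ with probability $x$ and by $-S$ otherwise. By optional stopping, its ruin probability from $z>0$ lies between $e^{-\theta(x)(z+S)}$ and $e^{-\theta(x)z}$ (see \cite{AA}). By coupling, the upper bound applies to $X$ during any time interval on which $c/(c+d)\ge x$. The lower bound applies if $c/(c+d)\le x$ at all times and $\inf(c+d)>0$. We have $\theta(x)\to\infty$ as $x\to1$, and
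\begin{equation}\label{e:theta}
\theta(\blin+\delta)\sim\frac{2(R+S)}{RS}\,\delta\qquad(\delta\downarrow0).
\end{equation}

For defectors, fix once and for all $\varrho$ with $P/T<\varrho<S/R$. Suppose that $c\ge x>0$ and $c\ge\varrho d$ on $[0,t]$. For suitable small $\vartheta,\gamma>0$, the process $e^{-\vartheta Y(u)+\gamma u}$ is then a supermartingale on $[0,t]$. Therefore
\begin{equation}\label{e:def}
\PP\big(\min_{[s,t]}Y\le2P\big)\le Ce^{-\gamma(q+s)},
\end{equation}
with constants depending only on $x$ and the payoffs. If the two conditions hold only after a fixed time, the same argument gives a bound $Ce^{-\gamma s}$.

\subsection{Proof of Theorem \ref{t:jump}}

We use the Loomis--Whitney inequality \cite{LW,Fi} in the following form. Suppose that the events $B_1,\dots,B_n$ are determined by $n$ independent random elements, and that $B_i$ does not depend on the $i$-th one. Then $\PP(\bigcap_iB_i)\le\prod_i\PP(B_i)^{1/(n-1)}$.

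\begin{lemma}\label{l:dom}
There are $p>0$ and $n\ge3$, depending only on the payoffs, such that $pF(t)\le G(t)^{n/(n-1)}$ for every environment, every $q>0$ and every $t\le\infty$.
\end{lemma}

\begin{proof}
We may assume $t<\infty$. Choose $n\ge3$ with $(1-\frac1n)T>R$ and $(1-\frac1n)S>P$. Give each gain and each loss of $X$ a uniform label in $\{1,\dots,n\}$, and mark each loss with probability $\frac{n}{2(n-1)}<1$. Labels and marks are read from independent i.i.d.\ sequences, independent of $X$. Put
\begin{align*}
Y_i(u)=q&+T\,\#\{\text{gains up to time $u$ with label}\ne i\}\\
&-2P\,\#\{\text{marked losses up to time $u$ with label}\ne i\}.
\end{align*}
This is a defector in the environment $((1-\frac1n)c,d)$. So $B_i=\{Y_i>0\text{ on }[0,t]\}$ has probability at most $G(t)$. The $n$ labels split the jumps into independent marked Poisson processes, and $B_i$ ignores the $i$-th. Hence $\PP(\bigcap_iB_i)\le G(t)^{n/(n-1)}$.

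By the law of large numbers there is $z>0$ such that, with positive probability,
\[
T\,\#\{j\le k:\text{the $j$-th gain has label}\ne i\}\ge Rk-z\quad\text{for all }i,k.
\]
Since $2P\frac{n}{2(n-1)}<S$, we also have with positive probability
\[
2P\,\#\{j\le k:\text{the $j$-th loss is marked}\}\le(Sk-z)^+\quad\text{for all }k.
\]
Indeed, it suffices to require that a long initial block of losses be unmarked and to apply the law of large numbers to the others. The intersection $E$ of these two independent events is independent of $X$. Its probability $p>0$ depends only on the payoffs.

Suppose that $E$ occurs, and let $k$ be the number of losses up to time $u$. If $Sk\le z$, then $Y_i(u)\ge q$. Otherwise $Y_i(u)\ge X(u)$. Thus $E\cap\{\tau>t\}\subset\bigcap_iB_i$.
\end{proof}

We now prove the theorem.

\emph{The three cases.} If $c_\infty=0<d_\infty$, then $Y\to-\infty$ almost surely, which contradicts $d_\infty>0$. If $c_\infty>0$, then $d_\infty>0$ by Lemma \ref{l:dom}. In that case $Rc_\infty\ge Sd_\infty$, since otherwise $X\to-\infty$. The lemma then gives $R\beta F(\infty)\ge S(1-\beta)(pF(\infty))^{1-1/n}$, that is,
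\begin{equation}\label{e:gap}
F(\infty)\ge p^{n-1}\Big(\frac{S(1-\beta)}{R\beta}\Big)^n.
\end{equation}
As $F\le1$, this is impossible for $\beta$ below some $\beta_0>0$.

\emph{Densities close to one.} As long as $c\ge\frac12$, we have $c/(c+d)\ge x:=1/(3-2\beta)$. Conditioning on its first jump, a cooperator survives this period with probability at least $x(1-e^{-\theta(x)R})$. This tends to $1$ as $\beta\to1$ and does not depend on $q$. So for $\beta\ge\beta_1$, with $\beta_1$ close to $1$, the density $c$ never reaches $\frac12$, and $R/2>S(1-\beta)$. These $\beta$ are supercritical. Using \eqref{e:gap} on $[\beta_0,\beta_1]$, we obtain $x_0$.

\emph{The subcritical set is open.} If $\beta$ is subcritical, then $c(t)<x_0$ for some $t$. By \eqref{e:cont} this remains true for nearby densities, which are therefore subcritical.

\emph{The supercritical set is open.} Let $\beta$ be supercritical. Choose $\eta>0$ with $R(c_\infty-2\eta)>S(d_\infty+\eta)$, and put $x=(c_\infty-2\eta)/(c_\infty+d_\infty-\eta)>\blin$. Choose $z$ with $e^{-\theta(x)z}<\eta/2$. Since $X\to\infty$, there is $s$ such that
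\[
c(s)>c_\infty-\eta,\qquad d(s)<d_\infty+\eta,\qquad\PP(X(s)\le z)<\eta/2.
\]
These inequalities persist for the solution with a nearby density $\tilde\beta$. Suppose that $\tilde c$ reaches $c_\infty-2\eta$ at a time $t>s$. Lundberg's bound on $[s,t]$ gives $\tilde c(s)-\tilde c(t)<\eta$, a contradiction. So $\tilde\beta$ is supercritical.

The last assertions follow because $(0,1)$ is connected and a boundary point of the subcritical set belongs to neither open set. \qed

\subsection{Proof of Theorem \ref{t:crit}}\label{s:pcrit}

Fix a critical $\beta$. Define
\[
\psi(t)=\frac R\sigma\int_0^t(c-c_\infty),\qquad
\nu(du)=\frac{R\beta}{\sigma}\,\PP(\tau\in du),\qquad
\omega(t)=\frac{\sqrt{\log t}}{4t^{3/2}}.
\]
The function $\psi$ is $C^1$, nondecreasing and concave, and $\psi'(t)=\nu((t,\infty))$. Since $c_\infty>\varrho d_\infty$, the bound following \eqref{e:def} gives $d(t)-d_\infty\le Ce^{-\gamma t}$. Hence
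\begin{equation}\label{e:dec}
X(t)=\sigma\psi(t)+M(t)+O(1),
\end{equation}
where the $O(1)$ is deterministic. Here $M$ is a centered process with independent increments and bounded jumps, whose variance per unit time tends to $\sigma^2$. For fixed $k>0$, Bernstein's inequality gives, uniformly in $u\le t$,
\begin{equation}\label{e:B}
\PP\Big(\sup_{u\le r\le t}|M(r)-M(u)|\ge k\sigma\sqrt{t\log t}\Big)\le t^{-k^2/2+o(1)}.
\end{equation}

\begin{lemma}\label{l:first}
We have $\psi(t)\sim\sqrt{t\log t}$ and $\psi'(t)\sim\frac12\sqrt{(\log t)/t}$.
\end{lemma}

\begin{proof}
Suppose that $\psi(t)\le k\sqrt{t\log t}$ along a sequence $t\to\infty$, with $0<k<1$. Take $k'\in(k,1)$ and $\alpha>0$ with $k'^2<1-\alpha$. The event
\[
\{\tau>\alpha t,\ M(\alpha t)\le\sqrt t\,(\log t)^{1/4}\}
\]
has probability at least $F(\infty)-o(1)$. It is independent of
\[
\{M(t)-M(\alpha t)\le-k'\sigma\sqrt{t\log t}\}.
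\]
The logarithmic Laplace transform of this increment is $(1+o(1))\xi^2\sigma^2(1-\alpha)t/2$ as $\xi\to0$ and $t\to\infty$. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, the second event has probability $t^{-k'^2/(2(1-\alpha))+o(1)}$. When both events occur, $\alpha t<\tau\le t$. So $\psi(t)\ge\alpha t\,\psi'(\alpha t)\ge t^{1/2+\delta}$ for some $\delta>0$, a contradiction. Thus $\liminf\psi(t)/\sqrt{t\log t}\ge1$.

If $\psi(t)\ge2\sqrt{t\log t}$, then $\nu((t,2t])\le t^{-1+o(1)}$ by \eqref{e:B}. Otherwise
\[
\nu((t,2t])\le\psi'(t)\le\psi(t)/t\le2\sqrt{(\log t)/t}.
\]
Summing over dyadic intervals gives $\psi'(t)=O(\sqrt{(\log t)/t})$. So $\Lambda=\limsup\psi(t)/\sqrt{t\log t}$ is finite.

Suppose that $\Lambda>1$, and let $t\to\infty$ along a sequence realizing it. Choose $\eta>0$ with $\Lambda(1-\eta)>\sqrt{1+\eta}$. On $I=[(1-\eta)t,(1+\eta)t]$ we have $\psi\ge(1-\eta)\psi(t)$. Then \eqref{e:B} gives $\nu(I)=o(t^{-1/2})$, and therefore
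\[
2\psi(t)=\psi((1-\eta)t)+\psi((1+\eta)t)+o(\sqrt t).
\]
This yields $2\Lambda\le\Lambda(\sqrt{1-\eta}+\sqrt{1+\eta})$, which is false. So $\Lambda=1$. The equivalent of $\psi'$ follows by bounding it between difference quotients of the concave function $\psi$.
\end{proof}

The Koml\'os--Major--Tusn\'ady theorem (\cite{KMT}, \cite[Section 7.5]{EK}) couples a Poisson process $N$ of rate one with a Brownian motion $W$ so that, for $t\ge2$ and $x>0$,
\[
\PP\Big(\sup_{r\le t}|N(r)-r-W(r)|>C\log t+x\Big)\le Ce^{-\gamma x}.
\]

\begin{lemma}\label{l:kmt}
For $u\le100t$ there is a coupling with a standard Brownian motion $B$, independent of $(X(r))_{r\le u}$, such that
\[
\sup_{u\le r\le100t}\big|X(r)-X(u)-\sigma\big(\psi(r)-\psi(u)+B(r-u)\big)\big|\le t^{0.3}
\]
outside an event of probability $\negl(t)$, uniformly in $u$.
\end{lemma}

\begin{proof}
Apply the theorem to the gains and to the losses after time $u$, obtaining independent $W_1,W_2$. By Lemma \ref{l:first}, the clocks $\int_u^rc$ and $\int_u^rd$ differ from $c_\infty(r-u)$ and $d_\infty(r-u)$ by $O(\sqrt{t\log t})$. Outside a negligible event, all the corresponding Brownian increments are at most $t^{0.26}$. Take $\sigma B(r)=RW_1(c_\infty r)-SW_2(d_\infty r)$.
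\end{proof}

The next lemma adapts the tangent approximation for Brownian crossing times of Strassen \cite{St}; see also \cite{Le}. Put
\[
J(t)=\sqrt{At}\;e^{-\psi(t)^2/(2t)}.
\]

\begin{lemma}\label{l:local}
Uniformly in $h\in[t^{0.9},t^{0.91}]$, we have $\nu((t,t+h])\sim h\,\omega(t)J(t)$.
\end{lemma}

\begin{proof}
The right side is at least $t^{-0.6+o(1)}$, so errors $O(t^{-0.7})$ can be ignored.

\emph{Reduction to Brownian motion.} Let $t_0=t^{0.7}$ and
\[
E=\Big\{\tau>t_0,\ \min_{[t/100,t]}X>0,\ \min_{[t,t+h]}X\le0\Big\}.
\]
This event contains $\{t<\tau\le t+h\}$. On the difference, $t_0<\tau\le t/100$, which has probability $t^{-0.35+o(1)}$. Also, since $X(\tau)>-S$, the process $M$ must fall by $(0.9+o(1))\sigma\sqrt{t\log t}$ between $\tau$ and some time before $t+h$. By the strong Markov property and \eqref{e:B}, the difference has probability at most $t^{-0.755+o(1)}$.

Apply Lemma \ref{l:kmt} with $u=t_0$ and put $Z=\psi+B$. Outside a negligible event, $|X(t_0)|$, $\psi(t_0)$ and $\sup_{t_0\le r\le2t}|B(r)-B(r-t_0)|$ are at most $t^{0.355}$, and so $|X/\sigma-Z|\le t^{0.36}$ on $[t_0,2t]$. Up to negligible terms, $\PP(E)$ therefore lies between the two values of $F(t_0)Q(x)$ for $x=\pm t^{0.36}$, where
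\[
Q(x)=\PP\Big(\min_{[t/100,t]}Z>x,\ \min_{[t,t+h]}Z\le-x\Big).
\]

Let $H=Z(t)-\min_{[t,t+h]}Z$, which is independent of $Z$ on $[0,t]$. Since $h\psi'(t)=o(\sqrt h)$, the reflection principle gives $\E H^2\sim h$. Also $H\le t^{0.46}$ outside a negligible event. With $g$ the density of $Z(t)$,
\[
Q(x)=\E\int_0^{(H-2x)^+}g(x+y)\,\Pi(y)\,dy,\qquad
\Pi(y)=\PP\Big(\min_{[t/100,t]}Z>x\ \Big|\ Z(t)=x+y\Big).
\]
Uniformly for $0<y\le2t^{0.46}$ we have $g(x+y)\sim g(0)$. We claim that, in the same range,
\begin{equation}\label{e:bridge}
\Pi(y)\sim y\sqrt{(\log t)/t}.
\end{equation}

\emph{Proof of \eqref{e:bridge}.} Under the conditioning, $Z(r)$ equals $\psi(r)-\frac rt(\psi(t)-x-y)$ plus a Brownian bridge of length $t$. So $Z(ut)/\sqrt{t\log t}\to\sqrt u-u$ in $L^1$, for the supremum norm on $[\frac1{100},1]$. Fix a small $\eta>0$. With probability tending to one, $Z>x$ on $[t/100,(1-\eta)t]$. Moreover $z=Z((1-\eta)t)-x$ satisfies
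\[
z/\sqrt{t\log t}\longrightarrow\sqrt{1-\eta}-(1-\eta)=\eta/2+O(\eta^2)\quad\text{in }L^1.
\]
Given $z$, the process $Z-x$ on $[(1-\eta)t,t]$ is a Brownian bridge from $z$ to $y$, plus the difference between $\psi$ and its chord. By concavity this difference lies between $0$ and the affine function going from $D$ to $0$, where
\[
D=\psi(t)-\eta t\psi'(t)-\psi((1-\eta)t)=(O(\eta^2)+o(1))\sqrt{t\log t}.
\]
A bridge of length $\eta t$ from $z>0$ to $y>0$ stays positive with probability $1-e^{-2zy/(\eta t)}$. So, for $z>0$, the conditional probability that $Z>x$ on this last interval lies between $1-e^{-2zy/(\eta t)}$ and $2(z+D)y/(\eta t)$. Taking expectations gives
\[
\Pi(y)=(1+O(\eta)+o(1))\,y\sqrt{(\log t)/t},
\]
and \eqref{e:bridge} follows on letting $\eta\to0$.

\emph{Conclusion.} Since $|x|=o(\sqrt h)$, we obtain
\[
\PP(t<\tau\le t+h)\sim F(\infty)\,\frac h2\,\sqrt{\frac{\log t}t}\;\frac{e^{-\psi(t)^2/(2t)}}{\sqrt{2\pi t}}.
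\]
Multiply by $R\beta/\sigma$ and use $\beta F(\infty)=c_\infty$.
\end{proof}

\begin{lemma}\label{l:reg}
We have $J(t)\to1$. Moreover, as $s\to\infty$, uniformly in $t\ge s+s^{0.9}$,
\begin{equation}\label{e:reg}
\nu((s,t])\sim\int_s^t\omega.
\end{equation}
\end{lemma}

\begin{proof}
Since $(\log J)'=O((\log t)/t)$, the function $J$ varies by a factor $1+o(1)$ on $[t,t+t^{0.91}]$. Summing Lemma \ref{l:local} over consecutive windows gives \eqref{e:reg} with $\omega J$ in place of $\omega$. It remains to show that $J\to1$. We have $\psi'(t)\sim\int_t^\infty\omega J$, and also $\psi'(t)\sim\int_t^\infty\omega$ by Lemma \ref{l:first}. Hence $\liminf J\le1\le\limsup J$.

For $k>0$ let $\psi_k(t)=\sqrt{t\log(At/k^2)}$. Then $-\psi_k''\sim\omega$, and $J(t)<k$ if and only if $\psi(t)>\psi_k(t)$.

Suppose that $\liminf J<k<k'<1$. There are arbitrarily late intervals with $J>k'$ at both ends and $J<k$ somewhere inside. Let $t$ maximize $\psi-\psi_k$ on such an interval. Then $J(t)<k$, so $\psi'(t)=\psi_k'(t)$ and $t+t^{0.91}$ is still in the interval. By Lemma \ref{l:local},
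\[
(\psi-\psi_k)'(t+h)\ge(1-k-o(1))\,h\,\omega(t)\qquad(t^{0.9}\le h\le t^{0.91}).
\]
For $0\le h\le t^{0.9}$ this derivative is $O(t^{0.9}\omega(t))$, because $\psi'$ and $\psi'_k$ are monotone. Integrating in $h$ shows that $\psi-\psi_k$ is larger at $t+t^{0.91}$ than at $t$, a contradiction.

If $\limsup J>k>k'>1$, take a minimum of $\psi-\psi_k$ in the same way. The derivative is now at most $-(k-1-o(1))h\omega(t)$ for $t^{0.9}\le h\le t^{0.91}$. For smaller $h$ it is at most $\psi_k'(t)-\psi_k'(t+h)=O(t^{0.9}\omega(t))$. This is again a contradiction.
\end{proof}

The equivalent of $c-c_\infty$ in Theorem \ref{t:crit} is Lemma \ref{l:first}. The expansion of $\E X(t)$ follows from $J\to1$ and \eqref{e:dec}. By \eqref{e:B} at dyadic times and the Borel--Cantelli lemma, $M(t)=o(\sqrt{t\log t})$ almost surely, which gives the statement on $\mathfrak C$. The statement on $\mathfrak D$ is the law of large numbers. \qed

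\section{Proofs for large initial wealth}\label{s:plarge}

\subsection{Proof of Theorem \ref{t:unique}}

Consider the convex set $\mathcal Z=\{(c,d):c\ge x_0/2,\ c\ge\varrho d\}$.

\begin{lemma}\label{l:zone}
If $q$ is large enough, every solution with $c_\infty>0$ satisfies $c_\infty>\varrho(1-\beta)$. In particular it stays in the interior of $\mathcal Z$.
\end{lemma}

\begin{proof}
Fix a small $\eta>0$. As $q\to\infty$, with probability tending to one,
\[
|N_i(x)-x|\le\eta(x+q)\quad\text{for all }x\ge0\text{ and }i=1,\dots,4.
\]
On this event, suppose that $Y(t)\le0$, and write $u=\int_0^tc$ and $w=\int_0^td$. Then
\begin{gather*}
P(1+\eta)w\ge(1-\eta(T+2P))q+T(1-\eta)u,\\
X(t)\le(1+\eta(R+S))q+R(1+\eta)u-S(1-\eta)w.
\end{gather*}
Since $S>P$ and $T>R$, these imply $X(t)\le0$ when $\eta$ is small. As $X$ and $Y$ are independent, it follows that $F(\infty)(1-G(\infty))\to0$ as $q\to\infty$, uniformly over environments.

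If $c_\infty>0$, then $F(\infty)\ge x_0$, so $G(\infty)$ is close to $1$. Finally $c_\infty\ge\frac SR(1-\beta)G(\infty)>\varrho(1-\beta)$.
\end{proof}

\begin{lemma}\label{l:comp}
Let $q$ be large enough. Suppose that the solutions with densities $\beta$ and $\tilde\beta=\beta+\eps$, $\eps\ne0$, both lie in $\mathcal Z$ on $[0,t]$. Then on $[0,t]$,
\[
a/\eps\ge x_0/2,\qquad-2\le b/\eps\le0.
\]
\end{lemma}

\begin{proof}
The constants in this proof depend only on the payoffs. The interpolated environments lie in $\mathcal Z$, so $\bar L^\pm(u,s)\le Ce^{-\gamma(q+s)}$ by \eqref{e:def}.

Both $K^\pm(u,s)$ are at most $\PP(-R<\min_{[s,u]}X\le S)$. Condition on the losses and on the gains after $s$. The event then confines the number of gains before $s$ to at most $2+S/R$ values. This number is Poisson with mean at least $x_0s/2$, so $\bar K^\pm(u,s)\le C/\sqrt{1+s}$.

Now \eqref{e:diff}, \eqref{e:russo} and Gronwall's lemma give $|a(u)|+|b(u)|\le2|\eps|e^{C\sqrt u}$. Inserting this in the equation for $b$ gives $|b+\eps G|\le C|\eps|e^{-\gamma q}$. Since $1-Ce^{-\gamma q}\le G\le1$, the bounds on $b/\eps$ follow. Consequently
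\[
\frac{a(u)}\eps\ge F(u)+\tilde\beta\int_0^u\bar K^+(u,s)\frac{a(s)}\eps\,ds,\qquad F(u)\ge c(u)\ge x_0/2.
\]
The continuous function $a/\eps$ starts at $1$ and cannot have a first zero. Hence it is at least $x_0/2$.
\end{proof}

Choose $q_*$ so that both lemmas hold for $q\ge q_*$. Suppose that $c_\infty(\beta)>0$ and $\tilde\beta>\beta$. As long as $(\tilde c,\tilde d)$ has stayed in $\mathcal Z$, Lemma \ref{l:comp} gives $\tilde c\ge c$ and $\tilde d\le d$. It is then in the interior of $\mathcal Z$, so it never leaves. Therefore $\tilde c_\infty>c_\infty$ and $\tilde d_\infty\le d_\infty$, and $\tilde\beta$ is supercritical. Together with Theorem \ref{t:jump}, this proves the first part of the theorem.

To locate $\beta_c$, put
\[
\beta(k)=\blin+k\,\frac{RS}{2(R+S)}\frac{\log q}q\qquad(k>0).
\]
By \eqref{e:theta}, $e^{-\theta(\beta(k))q}=q^{-k+o(1)}$.

Let $k>k'>1$ and $\beta=\beta(k)$. As long as $c\ge\beta(k')$, we have $c/(c+d)\ge\beta(k')$, and hence $c\ge\beta-q^{-k'+o(1)}$. For large $q$ this exceeds $\beta(k')$. So $c$ never reaches $\beta(k')$, and $\beta_c\le\beta(k)$.

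Let $k<1$ and $\beta=\beta(k)$, and suppose that $c_\infty>0$. By Lemma \ref{l:zone} and \eqref{e:def}, $1-G(\infty)\le Ce^{-\gamma q}$. So $c/(c+d)\le\beta+Ce^{-\gamma q}$ at all times, and Lundberg's lower bound gives $1-F(\infty)\ge q^{-k+o(1)}$. Then
\[
Rc_\infty-Sd_\infty\le(R+S)(\beta-\blin)-q^{-k+o(1)}+Ce^{-\gamma q},
\]
which is negative for large $q$. This is impossible, so $\beta_c>\beta(k)$. \qed

\subsection{The effect of one extra gain}

In this subsection $(c,d)$ is a critical solution, with the notations of Section \ref{s:pcrit}. For a perturbation $(a,b)$ with bounded support, put
\[
\|(a,b)\|=\sup(|a|+|b|)+\Big(\int(a^2+b^2)\Big)^{1/2}.
\]

\begin{lemma}\label{l:lik}
Uniformly over perturbations with $\|(a,b)\|\le(\log t)^{-2}$ and over events $E$ of the path of $X$,
\[
\tilde\PP(E)=(1+o(1))\PP(E)+\negl(t)\qquad(t\to\infty).
\]
\end{lemma}

\begin{proof}
The logarithm of $d\tilde\PP/d\PP$ is the sum of $\log(1+a/c)$ over the gains and of $\log(1+b/d)$ over the losses, minus $\int(a+b)$. The rates $c,d$ are bounded below. Under either measure, this logarithm is thus a constant $O((\log t)^{-4})$ plus the final value of a martingale with jumps $O((\log t)^{-2})$ and predictable variation $O((\log t)^{-4})$. By Bernstein's inequality, its absolute value exceeds $(\log t)^{-1/2}$ with probability at most $2\exp(-\gamma(\log t)^{3/2})$ under both measures.
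\end{proof}

For $\kappa>0$ let $U_\kappa(t)=\exp\big(\frac\kappa3(\log^+t)^{3/2}\big)$.

\begin{lemma}\label{l:kernel}
In the critical environment:
\begin{enumerate}
\item for every $\kappa>0$, $\displaystyle\beta\int_0^tK^+(t,s)U_\kappa(s)\,ds\sim\kappa^{-2}U_\kappa(t)$ as $t\to\infty$;
\item for large $t$, we have $K^+(t',s)\ge1/t$ whenever $s\le t$ and $t'\ge3t$.
\end{enumerate}
\end{lemma}

\begin{proof}
A single gain is smaller than the error in Lemma \ref{l:kmt}. We therefore first replace it by many gains.

\emph{Step 1: many gains.} Put $\lambda=t^{0.45}$ and $\Delta=t^{0.95}$. Let $I$ be an interval of length $\Delta$ and let $t'\ge\sup I$. Add extra gains at rate $\lambda/\Delta$ on $I$. Call the player \emph{rescued} if $\tau\le t'$ but the wealth including the extra gains stays positive on $[0,t']$. The perturbation has norm $O(t^{-0.025})$. By \eqref{e:russo} and Lemma \ref{l:lik},
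\begin{equation}\label{e:rescue}
\frac1\Delta\int_IK^+(t',s)\,ds=\frac{1+o(1)}\lambda\,\PP(\text{rescued})+\negl(t).
\end{equation}
Define
\[
p_\pm(u,t')=\PP\big(X(r)-X(u)>-R(\lambda\pm2\lambda^{2/3})\text{ for all }r\in[u,t']\big).
\]
Outside a negligible event, the number of extra gains is within $\lambda^{2/3}$ of $\lambda$. Also $-S<X(\tau)\le0$. The strong Markov property gives, up to negligible terms,
\begin{equation}\label{e:sandwich}
\int_{(\sup I,t']}p_-(u,t')\,\PP(\tau\in du)\le\PP(\text{rescued})\le\int_{(\inf I,t']}p_+(u,t')\,\PP(\tau\in du).
\end{equation}

A Brownian motion with drift $\mu\ge0$ started at $\xi>0$ stays positive for a time $h$ with probability
\[
\Phi\Big(\frac{\mu h+\xi}{\sqrt h}\Big)-e^{-2\mu\xi}\,\Phi\Big(\frac{\mu h-\xi}{\sqrt h}\Big)\in\big[1-e^{-2\mu\xi},\ \xi(2\mu+h^{-1/2})\big],
\]
where $\Phi$ is the normal distribution function. Combine this with Lemma \ref{l:kmt} and with $\psi'(t')\le\psi'\le\psi'(u)$ on $[u,t']$. Uniformly for $t\le t'\le100t$ and $u<t'$, we get
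\begin{equation}\label{e:escape}
(1-o(1))\,2\psi'(t')\le\frac{\sigma}{R\lambda}\,p_\pm(u,t')\le(1+o(1))\big(2\psi'(u)+(t'-u)^{-1/2}\big).
\end{equation}

\emph{Step 2: bounds on the kernel.} Take $t'=t$ and $t^{0.99}\le s\le t$. Recall that $K^+(t,\cdot)$ is nonincreasing. If $s+\Delta\le t$, the choice $I=[s,s+\Delta]$ gives
\begin{equation}\label{e:low}
\beta K^+(t,s)\ge(1-o(1))\,2\psi'(t)\,\nu((s+\Delta,t])-\negl(t).
\end{equation}
The choice $I=[s-\Delta,s]$ gives
\begin{equation}\label{e:up}
\beta K^+(t,s)\le(1+o(1))\int_{s-\Delta}^t2\psi'\,d\nu+C\int_{s-\Delta}^t\frac{\omega(u)}{\sqrt{t-u}}\,du.
\end{equation}
To obtain the last term, note that $p_+\le1$ allows us to replace $(t-u)^{-1/2}$ in \eqref{e:escape} by $C(t-u+t^{0.9})^{-1/2}$. This weight varies by a bounded factor on blocks of length between $t^{0.9}$ and $2t^{0.9}$, and \eqref{e:reg} applies to each such block.

Write $\ell=\log t$ and $s=te^{-y/\sqrt\ell}$. For fixed $y>0$ we have $t-s\sim yt/\sqrt\ell\gg\Delta$. By \eqref{e:reg}, the main terms of \eqref{e:low} and \eqref{e:up} are both equivalent to
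\[
2\psi'(t)\,\omega(t)\,(t-s)\sim\frac{y\sqrt\ell}{4t},
\]
while the last term of \eqref{e:up} is $O(\ell^{1/4}/t)$.

On the whole range $t^{0.99}\le s\le t$, the last term of \eqref{e:up} is at most $C\sqrt\ell/s$, as one sees by splitting the integral at $t/2$. For $s\ge t/2$, the first term is at most $C\ell(t-s+\Delta)/t^2\le C(1+y)\sqrt\ell/s$. For $s<t/2$, it is at most $C\psi'(s-\Delta)^2\le C\ell/s\le Cy\sqrt\ell/s$. In summary,
\begin{equation}\label{e:limit}
\frac{s\,\beta K^+(t,s)}{\sqrt\ell}\longrightarrow\frac y4\ \text{ for fixed }y>0,\qquad
\frac{s\,\beta K^+(t,s)}{\sqrt\ell}\le C(1+y)\ \text{ for }s\ge t^{0.99}.
\end{equation}

\emph{Step 3: proof of (1).} The ratio $U_\kappa(s)/U_\kappa(t)$ tends to $e^{-\kappa y/2}$ for fixed $y$, and is at most $e^{-\kappa y/3}$ for $s\ge t^{0.99}$. Smaller $s$ contribute at most $tU_\kappa(t^{0.99})=o(U_\kappa(t))$ to the integral. Since $|ds|=s\,dy/\sqrt\ell$, dominated convergence and \eqref{e:limit} give
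\[
\frac\beta{U_\kappa(t)}\int_0^tK^+(t,s)U_\kappa(s)\,ds\longrightarrow\int_0^\infty\frac y4e^{-\kappa y/2}\,dy=\frac1{\kappa^2}.
\]

\emph{Step 4: proof of (2).} Let $u\in(2t,3t]$ and $w=2^j\cdot100t$ with $j\ge0$. For $r\in[w,2w]$, the mean of $X(r)-X(u)$ is at least $0.82\,\sigma\sqrt{w\log w}$. By \eqref{e:B}, the probability that $X(r)\le X(u)$ for some such $r$ is at most $w^{-0.16}$. Summing over $j$ and using \eqref{e:escape}, we get for all $t'\ge3t$
\[
p_-(u,t')\ge p_-(u,100t)-Ct^{-0.16}\ge\frac{R\lambda}\sigma\,\psi'(100t).
\]
Now use \eqref{e:rescue} and \eqref{e:sandwich} with $I=[t,t+\Delta]$. For $s\le t$,
\[
\beta K^+(t',s)\ge(1-o(1))\,\psi'(100t)\,\nu((2t,3t])\ge\gamma\,\frac{\log t}t.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t:near}}

Let $(c,d)$ be the solution for $\beta=\beta_c$, and let $(c+a,d+b)$ be the solution for $\tilde\beta=\beta_c+\eps$. In this proof $\eps$ may have either sign, and limits are taken as $\eps\to0$.

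By Lemma \ref{l:zone} we can fix $\delta\in(0,\frac12)$ such that $(1-\delta)c_*$ exceeds $\varrho(1-\beta_c)$, $m$ and $m'$. Define
\begin{align*}
s_1&=\inf\big\{t\ge e:\ \|(a,b)\mathbf 1_{[0,t]}\|\ge(\log t)^{-2}\big\},\\
s_2&=\inf\big\{t:\ \tilde c(t)\le(1-\delta)c_*\big\}.
\end{align*}
The time $s_1$ is finite because $a(0)=\eps$, and $s_1\to\infty$ by \eqref{e:cont}. By continuity, the norm at $s_1$ equals $(\log s_1)^{-2}$. In particular $s_1<s_2$ for small $|\eps|$. Both solutions lie in $\mathcal Z$ up to time $s_2$, so Lemma \ref{l:comp} applies until then. We have $s_2=\infty$ if $\eps>0$, and $s_2<\infty$ if $\eps<0$.

\emph{Step 1: the separation time.} Put $f=a/\eps\ge x_0/2$. By \eqref{e:diff}, \eqref{e:russo} and $-2\le b/\eps\le0$, for $t\le s_1$,
\begin{equation}\label{e:volterra}
\mathcal Kf(t)\le f(t)\le1+2t+\mathcal Kf(t),\qquad\mathcal Kf(t):=\tilde\beta\int_0^t\bar K^+(t,s)f(s)\,ds.
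\end{equation}
By Lemma \ref{l:lik}, $\bar K^+=(1+o(1))K^+ +\negl(s_1)$ uniformly for $s\le t\le s_1$. Fix $\kappa\ne1$. By Lemma \ref{l:kernel}(1), there are $\eta>0$ and $t_*$ such that, for small $|\eps|$ and $t_*\le t\le s_1$,
\[
\mathcal KU_\kappa(t)\le(1-\eta)U_\kappa(t)\ \text{ if }\kappa>1,\qquad
\mathcal KU_\kappa(t)\ge(1+\eta)U_\kappa(t)\ \text{ if }\kappa<1.
\]

Let $\kappa>1$, and let $V$ be the maximum of $f/U_\kappa$ on $[0,s_1]$, attained at $t$. If $t\le t_*$, then $V\le2e^{t_*}$ by \eqref{e:cont}. Otherwise \eqref{e:volterra} gives $V\le(1+2t)/U_\kappa(t)+(1-\eta)V$. In both cases $V$ is bounded independently of $\eps$.

Let $\kappa<1$. By \eqref{e:volterra}, the positive minimum of $f/U_\kappa$ on $[0,s_1]$ cannot be attained after $t_*$. So it is at least $x_0/(2U_\kappa(t_*))$.

Thus, for all $0<\kappa_-<1<\kappa_+$,
\begin{equation}\label{e:growth}
\gamma|\eps|\,U_{\kappa_-}\le|a|\le C|\eps|\,U_{\kappa_+}\quad\text{on }[0,s_1].
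\end{equation}
Since $|b|\le2|\eps|$, the definition of $s_1$ gives
\[
\gamma|\eps|\,U_{\kappa_-}(s_1)\le(\log s_1)^{-2}\le C|\eps|\sqrt{s_1}\,U_{\kappa_+}(s_1).
\]
Taking logarithms and letting $\kappa_\pm\to1$, we find
\begin{equation}\label{e:s1}
\log s_1\sim\big(3\log\tfrac1{|\eps|}\big)^{2/3}.
\end{equation}
In particular $\eps=\negl(s_1)$.

\emph{Step 2: the size of the perturbation.} Fix $\eta\in(0,1)$ and put $s=s_1^{1-\eta}$. Choose $\kappa_+>1$ with $\kappa_+(1-\eta)^{3/2}<1$. By \eqref{e:growth} and \eqref{e:s1}, $a=\negl(s_1)$ on $[0,s]$. For $s\le t\le s_1$, Lemma \ref{l:lik} applied to $\{s<\tau\le t\}$ gives
\[
|a(t)|\le|a(s)|+\big(\tilde c(s)-\tilde c(t)\big)+\big(c(s)-c(t)\big)\le3(c(s)-c_*)+\negl(s_1).
\]
As $\eta$ is arbitrary, Theorem \ref{t:crit} yields
\begin{equation}\label{e:sup}
\sup_{[0,s_1]}|a|\le s_1^{-1/2+o(1)}.
\end{equation}
The definition of $s_1$ now forces $\int_0^{s_1}a^2\sim(\log s_1)^{-4}$. With \eqref{e:sup}, this gives $\int_0^{s_1}|a|\ge s_1^{1/2-o(1)}$.

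\emph{Step 3: the perturbation persists.} Let $3s_1\le t<s_2$. Let $\hat F$ be the survival function in the environment $(c+a\mathbf 1_{[0,s_1]},d)$. By Lemma \ref{l:comp} and monotonicity, $\hat F(t)$ lies between $F(t)$ and $\tilde F(t)$. Both terms of $a$ in \eqref{e:diff} have the sign of $\eps$. By \eqref{e:russo}, Lemma \ref{l:lik} and Lemma \ref{l:kernel}(2), uniformly in such $t$,
\begin{equation}\label{e:persist}
|a(t)|\ge\tilde\beta\,|\hat F(t)-F(t)|\ge\frac{\tilde\beta}{2s_1}\int_0^{s_1}|a|\ge s_1^{-1/2-o(1)}.
\end{equation}

\emph{Step 4: above the threshold.} Let $\eps>0$. Letting $t\to\infty$ in \eqref{e:persist} gives $\tilde c_\infty-c_*\ge s_1^{-1/2-o(1)}$. Conversely,
\[
\tilde c_\infty-c_*\le a(s_1)+c(s_1)-c_*\le s_1^{-1/2+o(1)}.
\]
Also $R\tilde c_\infty-S\tilde d_\infty=R(\tilde c_\infty-c_*)+O(\eps)$. With \eqref{e:s1}, this proves part (2).

\emph{Step 5: below the threshold.} Let $\eps<0$. Fix $\eta>0$, put $t=s_1^{1+\eta}$, and suppose that $s_2>t$. On $[0,t]$ we have $a\le0\le b$, so \eqref{e:persist} gives
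\[
\tilde\E X(t)\le\sigma\psi(t)+O(1)-R(t-3s_1)\,s_1^{-1/2-o(1)}\le-s_1^{1/2+\eta-o(1)}.
\]
The standard deviation of $X(t)$ is $O(s_1^{(1+\eta)/2})$. By Chebyshev's inequality $\tilde c(t)=o(1)$, which contradicts $s_2>t$ for small $|\eps|$. Hence $\log s_2\sim\log s_1$.

It remains to show that the collapse is complete shortly after $s_2$. Since $a\le0\le b$ on $[0,s_2]$, we have $\tilde\E X(s_2)\le\sigma\psi(s_2)+O(1)=o(s_2)$. Since the solution has stayed in $\mathcal Z$, we have $\tilde\E Y(s_2)\ge\gamma s_2$. The drift of $Y$ is never below $-P$.

Fix $0<\eta<\gamma/(2P)$. By Bernstein's inequality, a defector dies during $I=[s_2,(1+\eta)s_2]$ with probability $o(1)$. So on $I$ we have $\tilde d\ge d_\infty-o(1)$ and $\tilde c\le(1-\delta)c_*$. As $Rc_*=Sd_\infty$, the drift of $X$ on $I$ is at most $-\delta Rc_*+o(1)$. Chebyshev's inequality gives $\tilde c((1+\eta)s_2)=o(1)$.

Thus $t_m(\tilde\beta)$ and $t_{m'}(\tilde\beta)$ both belong to $I$ for small $|\eps|$. Since $\eta$ can be taken arbitrarily small, both are equivalent to $s_2$. With \eqref{e:s1}, this proves part (1). \qed

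\end{document}
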